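\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On networks that destabilize evolutionarily stable strategies under stochastic imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic imitation in potential population games on undirected networks. Initial actions are independent and identically distributed. Each player copies a uniformly chosen neighbor with a probability given by a common smooth increasing function of the reward difference. Evolutionarily stable strategies (ESS) are known to be metastable on the complete graph. We prove that a regular ESS is stable on all connected bounded-degree networks if and only if it is pure. For every regular mixed ESS and every such imitation rule, we construct networks on which the population, started arbitrarily close to the ESS, spends most of an exponentially long time outside a fixed small neighborhood of it. Under weak selection, suitable networks approximate the replicator equation with any prescribed time delay. In two-action games without pure equilibria, they can then keep a population that starts out of equilibrium near the two local \emph{minima} of the potential at the pure states, for an arbitrarily large fraction of the time. Conversely, an interior regular ESS is stable whenever the ratio between degrees is bounded and the selection intensity times a certain mixing time of the network is small. This condition is sharp up to a constant factor.
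\end{abstract}

\section{Introduction}

The subject of this paper is the long-run behavior of imitation in potential population games when each player observes only its neighbors in a large network. Imitation asks very little of the players, who compare their reward with that of one other individual and possibly copy its action. In a well-mixed population this is enough to climb the potential \cite{Sandholm,ZCF17}, and the stochastic process remains near an attractor of its mean dynamics for a time exponential in the population size \cite{BW}.

Zino, Como and Fagnani \cite{ZCF18} studied this permanence near the evolutionarily stable strategies (ESS) on the complete graph, and asked what happens on other networks. They noted that communities or asymmetric links might change the outcome, but their simulations on Erd\H{o}s--R\'enyi graphs and lattices showed no change. They later proved convergence for a deterministic model with finitely many communities and symmetric contact rates \cite{CFZ21}. Two ways of upsetting an ESS are known from related models. If rewards are earned against neighbors, the network alters the game itself \cite{ON,DC}. If players react to old information, a mixed ESS can give way to oscillations \cite{TW,AM}; see \cite{AlMi} for a particle system with delay. The model of \cite{ZCF18} has neither feature: all users of an action receive the same reward, determined by the current state of the whole population.

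We show that the network alone can nevertheless destroy the stability of an ESS, and we identify a network parameter that must be large for this to happen. Throughout, the copying probability is a smooth increasing function of the reward difference, common to all pairs of actions, and initial actions are independent with a common law.
\begin{enumerate}[i)]
\item A regular ESS is stable on all connected undirected networks of bounded degree if and only if it is pure (Theorem \ref{th:main}). This holds for every potential game and every selection intensity. The destabilizing networks depend on the game and on the rule. The deviation they produce is small, but independent of the population size.
\item Under weak selection, suitable networks approximate the replicator equation with any prescribed delay (Theorem \ref{th:delay}). In two-action games without pure equilibria, this yields oscillations of almost full amplitude from any interior non-equilibrium initial law (Corollary \ref{cor:two}).
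\item An interior regular ESS is stable if the ratio between degrees is bounded and the selection intensity times a mixing time, which we call the \emph{lag}, is small (Theorem \ref{th:lag}). This local result covers periodic lattices and dense Erd\H{o}s--R\'enyi graphs at every selection intensity. By ii), its threshold is sharp up to a constant factor.
\end{enumerate}

The mechanism is that rewards depend on the plain average of the actions, whereas selection acts on the degree-weighted average. If a few well-connected players carry most of the degree, they respond to the rewards long before the majority follows them, and they overshoot.

Several of our tools are classical. The role of the degree-weighted average is known from biased voter models \cite{ARS}, that of regular graphs from the isothermal theorem \cite{LHN}, and the duality with random walks from \cite{HL}. Stars attached to a dense core appear in amplifiers of selection \cite{Gold}. Approximating a delay by a cascade of linear stages is the linear chain trick \cite{Mac}. Invariant regions with faces parallel to the directions of uncertain drift are used for reaction networks in \cite{CNP}.

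Sections \ref{sec:games} and \ref{sec:model} introduce the games and the dynamics. Section \ref{sec:main} constructs the networks and proves the main theorem. Section \ref{sec:weak} treats weak selection, Section \ref{sec:lag} treats networks with small lag, and Section \ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Potential population games}\label{sec:games}

Let $\mc A=\{1,\dots,m\}$ be the set of actions and $\mc X$ the simplex of probability vectors on $\mc A$, with vertices $e_1,\dots,e_m$. Let $\mc T=\{\xi\in\R^m:\sum_i\xi_i=0\}$ and let $\Pi$ be the orthogonal projection onto $\mc T$. The Euclidean norm is $|\cdot|$.

A population game is a $C^1$ map $r:\mc X\to\R^m$, where $r_i(x)$ is the reward of action $i$ when the action frequencies are $x$. It is a \emph{potential game} if $\Pi r$ is the gradient along $\mc T$ of a function $\Phi:\mc X\to\R$. Every two-action game is a potential game.

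A point $x^*$ is a \emph{regular ESS} of a potential game \cite{Sandholm} if the actions in its support earn the same reward at $x^*$, all other actions earn strictly less, and the Hessian of $\Phi$ at $x^*$ is negative definite along the face spanned by the support. It is \emph{pure} if it is a vertex, \emph{mixed} otherwise, and \emph{interior} if it has full support. When $x^*$ is fixed, we write $\hat x=x-x^*$.

\section{Stochastic imitation dynamics}\label{sec:model}

A \emph{network} is a finite, simple, connected, undirected graph. Its $n$ nodes are the players, and $d_u$ is the degree of node $u$. A \emph{family} is a sequence of networks with $n\to\infty$. We write $\eta_u=e_i$ when $u$ plays $i$, so the \emph{type} of the population is $X=n^{-1}\sum_u\eta_u$.

As in \cite{ZCF18}, every player has an independent Poisson clock of rate $\lambda$. When it rings, the player contacts a uniformly chosen neighbor. A player using $i$ who contacts a player using $j$ adopts $j$ with probability $f_{ij}(X)$. We take
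\[
f_{ij}(x)=\varphi\big(K(r_j(x)-r_i(x))\big),
\]
where $\varphi:\R\to(0,1)$ is of class $C^3$ with positive and bounded derivative, and $K>0$ is the \emph{selection intensity}.

\begin{example}
The logistic rule $\varphi(a)=1/(1+e^{-a})$ is of this form. So is the rule $\varphi(a)=\frac12+\frac1\pi\arctan a$ simulated in \cite{ZCF18}.
\end{example}

We choose the time unit so that $\lambda\varphi(0)=1$, and set
\[
F_{ij}=\lambda f_{ij},\qquad \sigma=2\lambda\varphi'(0)K,\qquad \rho(x)=\lambda K\,\sup\varphi'\;\max_{i,j}|r_i(x)-r_j(x)|.
\]
Thus a node $u$ using $i$ copies a given neighbor using $j$ at rate $F_{ij}(X)/d_u$. We denote the generator by $\mc L$. With constants depending only on $\varphi$,
\begin{equation}\label{eq:F}
\begin{gathered}
|F_{ij}-1|\le\rho,\qquad (F_{ij}-1)(r_j-r_i)\ge0,\\
F_{ij}+F_{ji}=2+O(\rho^2),\qquad F_{ij}-F_{ji}=\sigma(r_j-r_i)+O(\rho^3).
\end{gathered}
\end{equation}
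We put $\Gamma(y)=\operatorname{diag}(y)-yy^T$, so that the replicator equation is $\dot y=\Gamma(y)r(y)$.

The process is \emph{started from} $x_0\in\mc X$ if the initial actions are independent with law $x_0$. On a given family, a statement holds \emph{for an exponentially long time} if there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$ it holds simultaneously for all $t\le e^{cn}$. The constant $c$ may depend on everything except $n$.

We call $x^*$ \emph{stable} on a family if for every $\gamma>0$ there is $\delta>0$ such that, from every $x_0$ with $|x_0-x^*|\le\delta$, we have $|X(t)-x^*|\le\gamma$ for an exponentially long time. The fraction of time spent near $x^*$ is
\[
T_\gamma(t)=\frac1t\int_0^t\mathbf 1\{|X(t')-x^*|\le\gamma\}\,dt'.
\]

Finally, let $Q$ be the generator of the rate-one simple random walk on the network, $\pi_u=d_u/\sum_{u'}d_{u'}$ its invariant law, and $\nu$ the uniform law. The \emph{lag} of the network is
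\[
\Lambda=\int_0^\infty\|\nu e^{tQ}-\pi\|_{\rm TV}\,dt .
\]
It vanishes exactly when the network is regular.

\begin{remark}\label{rem:mf}
The node-level mean-field approximation treats the actions of different players as independent. If all nodes start with the same law, then in this approximation they keep a common law, which solves the well-mixed equation. It therefore predicts local convergence to a regular ESS on every network, and misses the instability proved below.
\end{remark}

\section{Long-run analysis}\label{sec:main}

We first describe the \emph{layered networks} used in all our constructions. The parameters are an even integer $d\ge10$, a number of layers $L$, and positive integers $h_k,\ell_k,p_k$ for $1\le k\le L$. Put $p_{L+1}=0$ and
\[
P_k=p_k+p_{k+1},\qquad v_k=2\ell_k+P_k .
\]
We require $P_k\le\ell_k$. Let $q$ be a large common multiple of the $h_k$.
\begin{itemize}
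\item The \emph{core} is a $d$-regular graph on $\mathbb Z_q$ whose adjacency eigenvalues, except the largest, have modulus at most $3\sqrt d$. Such graphs exist for all large $q$ \cite{Fr}, and they are connected. We regard the core nodes as the hubs of layer $0$.
\item Layer $k\ge1$ has $q$ \emph{hubs}, indexed by $\mathbb Z_q$. Hub $u$ is linked to hubs $u+1,\dots,u+p_k$ of layer $k-1$.
\item The hubs of layer $k$ are split into groups of size $h_k$. Each group has $\ell_k$ \emph{followers} of its own, linked to all hubs of the group and to no other node. A group together with its followers is a \emph{club}.
\end{itemize}
In layer $k$, hubs have degree $\ell_k+P_k$, followers have degree $h_k$, and the degrees sum to $qv_k$. Letting $q\to\infty$ with the parameters fixed gives a bounded-degree family.

Let $y=a_0$ be the mean of $\eta_u$ over the core. Let $a_k$ and $b_k$ be its means over the hubs and over the followers of layer $k$, and let
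\[
z_k=\big((\ell_k+P_k)a_k+\ell_kb_k\big)/v_k
\]
be the degree-weighted mean of that layer. Let $\omega$ be the diameter of $\{y,a_1,b_1,\dots,a_L,b_L\}$. The \emph{disagreement} of a club with hub mean $a$ and follower mean $b$ is $1-|(a+b)/2|^2$, and $H_k$ is its average over the clubs of layer $k$.

The first lemma says that the core follows the replicator equation. The clubs are driven toward unanimity, so they feel little selection and mostly relay what they receive.

\begin{lemma}\label{lem:drift}
In every configuration with $\rho=\rho(X)\le1/(32\max_kh_k)$, and with constants depending only on $m$ and $\varphi$,
\begin{align}
\mc Ly&=\sigma\Gamma(y)r(X)+O\big(\rho^3+\rho/\sqrt d+p_1(\omega+\rho)/d\big),\label{eq:y}\\
v_k\mc Lz_k&=p_k(a_{k-1}-a_k)+p_{k+1}(a_{k+1}-a_k)+\beta_k,\label{eq:z}\\
\mc L(a_k-b_k)&=-2(a_k-b_k)+O\big(\rho^2+(\omega+\rho)P_k/\ell_k\big),\label{eq:ab}\\
\mc LH_k&\le-H_k/(8h_k)+3P_k/\ell_k,\label{eq:H}
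\end{align}
where $\beta_k\in\mc T$. Moreover,
\begin{equation}\label{eq:beta}
\ip{r(X)}{\beta_k}\ge0,\qquad|\beta_k|\le6\rho(\ell_kH_k+P_k),\qquad|a_k-b_k|\le3H_k .
\end{equation}
\end{lemma}

The second lemma removes the noise over an exponentially long horizon. Let $\Xi$ be the vector of all the observables $y,a_k,b_k,z_k,H_k,X$.

\begin{lemma}\label{lem:smooth}
Fix a layered family, $x_0\in\mc X$ and $\delta>0$. Let $\bar\Xi$ be the Lipschitz path defined by $\bar\Xi'=\mc L\Xi+\Xi-\bar\Xi$ and $\bar\Xi(0)=\Xi(0)$. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, the initial means $y,a_k,b_k$ are within $\delta$ of $x_0$, and on $[0,e^{cn}]$
\[
|\bar\Xi-\Xi|\le\delta,\qquad|\bar\Xi'-\mc L\Xi|\le\delta\quad\text{a.e.}
\]
\end{lemma}

The smoothing preserves affine relations among the observables. In proofs that use Lemma \ref{lem:smooth} we work on its event, and $y,a_k,b_k,z_k,H_k,X$ denote the smoothed paths, while $\rho$ and $\beta_k$ keep their true values. Then \eqref{eq:y}--\eqref{eq:H} hold almost everywhere with $\mc L$ replaced by $d/dt$, up to errors $O(\delta)$, or $O(v_k\delta)$ in \eqref{eq:z}. The rest of the analysis is deterministic.

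\begin{theorem}\label{th:main}
Fix a potential game, a rule $\varphi$, an intensity $K>0$ and a regular ESS $x^*$.
\begin{enumerate}[i)]
\item If $x^*$ is pure, it is stable on every bounded-degree family.
\item If $x^*$ is mixed, then for every $\eps\in(0,1)$ there are $\gamma>0$ and a bounded-degree family with the following property. For every $x_0$ with the same support as $x^*$ and $0<|x_0-x^*|\le\gamma$, there is $t_0$, independent of $n$, such that the process started from $x_0$ satisfies, for an exponentially long time,
\[
|X(t)-x^*|\le\eps,\qquad\text{and}\qquad T_\gamma(t)\le\eps\ \text{ if }t\ge t_0 .
\]
\end{enumerate}
In particular, $x^*$ is stable on all bounded-degree families if and only if it is pure.
\end{theorem}

\begin{proof}
i) Let $x^*=e_i$ and let $\bar d$ bound the degrees. We may take $\gamma$ so small that, for some $a>0$, we have $F_{ji}(x)\ge e^{2a\bar d}F_{ij}(x)$ whenever $j\ne i$ and $|x-e_i|\le\gamma$. Let $W$ be the sum of the degrees of the players not using $i$. A link between a node $u$ using $j\ne i$ and a node $u'$ using $i$ contributes to $e^{-aW}\mc Le^{aW}$ the amount
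\[
F_{ji}\frac{e^{-ad_u}-1}{d_u}+F_{ij}\frac{e^{ad_{u'}}-1}{d_{u'}}\le a\big(F_{ij}e^{a\bar d}-F_{ji}e^{-a\bar d}\big)\le0 .
\]
Other links contribute nothing. Hence $e^{aW}$ is a supermartingale until $|X-e_i|>\gamma$, at which time $W\ge n\gamma/2$. If $|x_0-e_i|\le\gamma/(8\bar d)$, then $W(0)\le n\gamma/4$ except with exponentially small probability. Given such an initial configuration, the probability of ever leaving the ball is at most $e^{-an\gamma/4}$.

\medskip
ii) Actions that are absent initially never appear, so we may assume that $x^*$ is interior. Put $g=\sigma\Pi r$ and $B=-Dg(x^*)$. Then $g(x^*)=0$, and $B$ is symmetric and positive definite on $\mc T$. Write $\|\xi\|^2=\ip\xi{B\xi}$. We describe the core by $w=\Pi(\log(y_i/x_i^*))_{i\in\mc A}$ and use the relative entropy
\[
U(w)=\sum_ix_i^*\log\frac{x_i^*}{y_i}=\log\sum_ix_i^*e^{w_i}-\ip{x^*}w .
\]
Its gradient is $\hat y$, and its Hessian $\Gamma(y)$ is positive definite on $\mc T$ with norm at most $1$. Hence, for some $\mu>0$,
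\begin{equation}\label{eq:U}
\mu\min\{|w|,|w|^2\}\le U(w)\le\ip w{\hat y},\qquad|\hat y|\le\min\{|w|,\sqrt2\}.
\end{equation}

Take the layered family with
\[
L=2,\quad p_1=p_2=1,\quad(h_1,\ell_1)=(N,N^2),\quad(h_2,\ell_2)=(1,S),\quad d=2S^2,
\]
and set $\gamma=\theta:=(4S+2)^{-1/2}$. Then $v_1=2N^2+2$ and $2v_2=\theta^{-2}$. Almost all players are leaves of the stars in layer $2$, which communicate with the core through layer $1$.

We will choose large constants $E_*,N,M,S$, in this order. The symbols $C$ and $O(\cdot)$ involve only the game, $x^*$, $\varphi$ and $K$. The symbol $o(\cdot)$ refers to $S\to\infty$ with the earlier constants fixed, uniformly in $x_0$ and in time. Apply Lemma \ref{lem:smooth} with $\delta=\theta^6|\hat x_0|$. Define the running amplitude
\[
A(t)=\sup_{[0,t]}\Big(|w|+|\hat a_1|+|\hat b_1|+\frac{|\hat a_2|+|\hat b_2|}\theta\Big),\qquad\alpha(t)=\min\{1,A(t)\}.
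\]
We have $A(0)=(2+o(1))|\hat x_0|/\theta\le3$. Thus $\delta=O(\theta^7\alpha)$, and the smoothing errors are absorbed by all the error terms below. Let $\tau$ be the smaller of $e^{cn}$ and the first time at which $A=M$. We work on $[0,\tau]$, where $A\le M\alpha$ and the entries of $y$ are bounded below by a positive constant depending on $M$.

\medskip\noindent\emph{Step 1: the fast variables.}
We have $\omega=O(\alpha)$. The followers of layer $2$ form a fraction $S/(S+N+3)$ of the nodes, so
\begin{equation}\label{eq:Xb}
X=b_2+O(N\theta^2\alpha).
\end{equation}
Hence $\rho=O(\theta A)$, and Lemma \ref{lem:drift} applies. Since $A$ and $\alpha$ are nondecreasing, integrating \eqref{eq:H} and \eqref{eq:ab} gives
\begin{align}
H_1&\le e^{-t/(8N)}+O(1/N),&H_2&\le e^{-t/8}+O(\theta^2),\label{eq:H12}\\
a_1-b_1&=O(\alpha/N^2),&a_2-b_2&=O\big(\theta^2(A^2+\alpha)\big).\label{eq:ab12}
\end{align}
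By \eqref{eq:y}, $y'=\Gamma(y)g(X)+o(\theta^2\alpha)$. In particular $y'=o(\alpha)$, and
\begin{equation}\label{eq:w}
w'=g(X)+o(\theta^2\alpha).
\end{equation}
Both $\hat a_2$ and $\beta_1$ are $o(\alpha)$. So \eqref{eq:z} shows that $\chi=\hat z_1-\hat y/2$ satisfies $v_1\chi'=-2\chi+O(\alpha/N^2)$, with $\chi(0)=o(\alpha)$. Therefore
\begin{equation}\label{eq:z1}
\hat z_1=\hat y/2+O(\alpha/N^2).
\end{equation}

Now put $\zeta=z_2+\theta^2v_1\hat z_1$ and $\xi=\hat\zeta/\theta$. The weights are chosen so that $a_1$ cancels when the two equations \eqref{eq:z} are combined:
\begin{equation}\label{eq:zeta}
\zeta'=\theta^2\big(y-a_2+\beta+o(\theta\alpha)\big),\qquad\beta=\beta_1+2\beta_2 .
\end{equation}
By \eqref{eq:Xb} and \eqref{eq:ab12},
\begin{equation}\label{eq:close}
X,\ a_2,\ b_2\ \text{and}\ z_2\ \text{all equal}\ \zeta+o(\theta\alpha).
\end{equation}
In particular $|\xi|=O(A)$. Conversely, \eqref{eq:ab12}, \eqref{eq:z1} and \eqref{eq:close} give, for $N$ large,
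\begin{equation}\label{eq:A}
A(t)\le3\sup_{[0,t]}(|w|+|\xi|).
\end{equation}

Let $t_1=\theta^{-1/2}$. For $t\ge t_1$ we have $H_1=O(1/N)$ and $H_2=O(\theta^2)$. Then $a_2-b_2=O(\theta^2\alpha)$, by \eqref{eq:ab12} if $A\le1$ and by \eqref{eq:beta} if $A>1$. Combining this with \eqref{eq:beta}, \eqref{eq:Xb} and \eqref{eq:z1}, we obtain for $t\ge t_1$
\begin{equation}\label{eq:key}
X=\zeta-\theta^2\big(N^2\hat y+O(N\alpha)\big),\qquad|\beta|\le CN\theta|\xi|+o(\theta\alpha).
\end{equation}
The term of order $N^2$ is the delay caused by layer $1$. It will outweigh the terms of order $N$, which come from the size of that layer and from selection inside it.

\medskip\noindent\emph{Step 2: the initial transient.}
By \eqref{eq:close}, $\rho\le C|\hat z_2|+o(\theta\alpha)$. Hence \eqref{eq:z}, \eqref{eq:beta} and \eqref{eq:H12} give
\[
|z_2'|\le Ce^{-t/8}\big(|\hat z_2|+o(\theta\alpha)\big)+O(\theta^2\alpha).
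\]
Gronwall's inequality, applied from above and from below, yields for $t\le\min\{t_1,\tau\}$
\[
C^{-1}|\hat x_0|-o(\theta\alpha)\le|\hat z_2|\le C|\hat x_0|+o(\theta\alpha).
\]
On the same interval $w=o(\alpha)$ by \eqref{eq:w}, so $A\le C|\hat x_0|/\theta\le C$ by \eqref{eq:A}. For $M$ large it follows that $\tau>t_1$ and
\begin{equation}\label{eq:start}
|\hat x_0|/\theta\le A(t_1)\le C\min\{1,|\xi(t_1)|\}.
\end{equation}

\medskip\noindent\emph{Step 3: the energy balance.}
From now on $t\ge t_1$, and a dot denotes the derivative in the slow time $s=\theta t$. Since $g$ is $C^1$, equations \eqref{eq:w}, \eqref{eq:zeta}, \eqref{eq:close} and \eqref{eq:key} give
\begin{equation}\label{eq:slow}
\dot w=g(\zeta)/\theta+\theta\big(N^2B\hat y+O(N\alpha)\big),\qquad\dot\xi=\hat y-\theta\xi+\beta+o(\theta\alpha),
\end{equation}
where $g(\zeta)/\theta=-B\xi+o(\alpha)$. To leading order this is a conservative oscillator with energy
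\[
E=U(w)+\tfrac12\|\xi\|^2 .
\]
For $\kappa>0$ independent of $S$, define
\[
V_\kappa=U(w)+\sigma\,\frac{\Phi(x^*)-\Phi(\zeta)}{\theta^2}-\kappa\theta\ip w\xi .
\]
By Taylor's formula and \eqref{eq:U}, $V_\kappa=(1+o(1))E$. The derivative of the first two terms is $\ip{\hat y}{\dot w}-\ip{g(\zeta)/\theta}{\dot\xi}$, in which the leading contributions cancel exactly. The derivative of $\ip w\xi$ is $\ip w{\hat y}-\|\xi\|^2+o(\alpha^2)$. Therefore
\begin{equation}\label{eq:V}
\dot V_\kappa/\theta=N^2\|\hat y\|^2-\kappa\ip w{\hat y}+(\kappa-1)\|\xi\|^2-\Psi+O(N\alpha^2),
\end{equation}
where $\Psi=\ip{g(\zeta)}\beta/\theta^2$. By \eqref{eq:beta}, \eqref{eq:close} and \eqref{eq:key},
\[
-o(\alpha^2)\le\Psi\le CN|\xi|^2+o(\alpha^2).
\]

First take $\kappa=1/2$. By \eqref{eq:U} and \eqref{eq:V}, $\dot V_{1/2}/\theta\le CN^2-E/2$. Since $E(t_1)\le C$, we get $E\le CN^2$ on $[t_1,\tau]$. Then $A\le CN^2$ by \eqref{eq:U}, \eqref{eq:A} and \eqref{eq:start}. We choose $M$ larger than this bound, so that $\tau=e^{cn}$. The true type then stays within $CM\theta$ of $x^*$, which is less than $\eps$ for large $S$.

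Next we bound the energy from below. Let $E_*\ge1$. The function $U$ is strongly convex on the compact convex set $\{U\le4E_*\}$, so there is $\kappa_0>0$, depending on $E_*$, such that $2\kappa_0\ip w{\hat y}\le\|\hat y\|^2$ on that set. Let $V=V_\kappa$ with $\kappa=\kappa_0N^2$. Whenever $V\le3E_*$, \eqref{eq:V} gives
\[
\dot V/\theta\ge\kappa_0N^2E-CN(E+\alpha^2).
\]
Let $\bar V$ be the running maximum of $V$ since $t_1$. By \eqref{eq:U}, \eqref{eq:A} and \eqref{eq:start}, $\alpha^2\le C\min\{1,\bar V\}$. Thus, for $N$ large in terms of $\kappa_0$,
\begin{equation}\label{eq:grow}
\dot V\ge\theta V\qquad\text{whenever}\qquad\tfrac12\min\{1,\bar V\}\le V\le3E_* .
\end{equation}
At time $t_1$ we have $\bar V=V\ge C^{-1}|\hat x_0|^2/\theta^2$. By \eqref{eq:grow} and continuity, $V$ increases exponentially, and so remains equal to $\bar V$, until it is at least $3E_*$. Afterwards \eqref{eq:grow} prevents it from crossing $[2E_*,3E_*]$ downward. Hence there is a slow time $s_*$, independent of $n$, after which $E\ge E_*$.

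\medskip\noindent\emph{Step 4: the time spent near $x^*$.}
If the true type is within $\gamma=\theta$ of $x^*$, then $|\xi|\le2$. Suppose that $|\xi(s_0)|\le2$ for some $s_0\ge s_*$, and let $D=24/(\mu\eps)$. By \eqref{eq:slow}, on $[s_0,s_0+D]$ we have $|\dot\xi|\le2$, and therefore
\[
|w(s)-w(s_0)|\le J:=CD(1+D).
\]
Also $\sqrt2|w(s_0)|\ge U(w(s_0))\ge E_*-C$. We can thus fix $E_*$, independently of $N$, $M$ and $S$, so that $|w(s_0)|\ge\max\{1,6J/\mu\}$. By \eqref{eq:U}, on this interval
\[
\ip{w(s_0)}{\hat y(s)}\ge U(w(s))-\sqrt2J\ge U(w(s_0))-3J\ge\tfrac\mu2|w(s_0)| .
\]
Since $\dot\xi=\hat y+o(1)$, the component of $\xi$ along $w(s_0)$ increases at rate at least $\mu/3$. So $|\xi|\le2$ for at most $12/\mu=\eps D/2$ units of slow time in the interval.

Cover the times after $s_*$ at which $|\xi|\le2$ by successive non-overlapping intervals of this kind. The total slow time up to $s$ during which $|\xi|\le2$ is then at most $s_*+\eps(s+D)/2$. This is at most $\eps s$ for $s\ge D+2s_*/\eps$, which completes the proof.
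\end{proof}

The population does not settle at some other point. By \eqref{eq:w} and the boundedness of $w$, the long-run average of $g(X)$ is $o(\theta^2)$, although $|g(X)|$ is at least of order $\theta$ most of the time. The theorem applies even when $\Phi$ is strongly concave, so that $x^*$ is the only Nash equilibrium.

\section{Weak selection}\label{sec:weak}

The oscillation in Theorem \ref{th:main} is small because Lemma \ref{lem:drift} needs $\rho$ to be small. When $K$ is small, this holds on the whole simplex, and a longer cascade of layers acts as a delay line.

\begin{theorem}\label{th:delay}
Fix a population game, not necessarily potential, a rule $\varphi$, and $\Delta,\eps>0$. For every sufficiently small $K$ there is a bounded-degree family with $\sigma\Lambda\le2\Delta$ and the following property. For every $x_0\in\mc X$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, the process started from $x_0$ admits a Lipschitz path $y:[-\Delta,\sigma e^{cn}]\to\mc X$ that is constant and within $\eps$ of $x_0$ on $[-\Delta,0]$ and satisfies, for $s\in[0,\sigma e^{cn}]$,
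\[
|X(s/\sigma)-y(s-\Delta)|\le\eps,\qquad\big|\dot y(s)-\Gamma(y(s))\,r(y(s-\Delta))\big|\le\eps\quad\text{a.e.}
\]
\end{theorem}

\begin{proof}
For integers $L\ge1$ and $R\ge3$, take the layered family with
\[
S=\Big\lceil\frac\Delta{2\sigma L}\Big\rceil,\qquad p_k=R^{L-k},\qquad h_k=p_k^2,\qquad\ell_k=p_kS,
\]
and an even $d\ge S^2$. Here $O(\cdot)$ involves only the game, $\varphi$ and $\Delta$. The symbol $o(1)$ refers to $K\to0$ with $L$ and $R$ fixed, uniformly in $d$, $x_0$ and time. Since $\rho=O(\sigma)$, Lemma \ref{lem:drift} applies to every configuration when $K$ is small. Apply Lemma \ref{lem:smooth} with $\delta=S^{-2}$.

By \eqref{eq:ab}, both $a_k$ and $b_k$ equal $z_k+o(1)$ at all times. By \eqref{eq:H}, $H_k=o(1)$ for $t\ge\sqrt S$. Since $\sigma S=O(1)$, \eqref{eq:beta} shows that $\beta_k/p_k$ is always $O(1)$, and is $o(1)$ for $t\ge\sqrt S$. Moreover, $\sigma v_k/p_k\to\Delta/L$. Regard $z_0=y$ and the $z_k$ as functions of $s=\sigma t$. Then \eqref{eq:y} and \eqref{eq:z} become
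\begin{equation}\label{eq:cascade}
\dot y=\Gamma(y)r(X)+o(1),\qquad\frac\Delta L\,\dot z_k=z_{k-1}-z_k+O(1/R)+o(1).
\end{equation}
The only exception is an initial interval of length $\sigma\sqrt S=o(1)$, on which the error in the second equation is merely bounded.

Extend $y$ by $y(0)$ to negative times, and recall that $z_k(0)=y(0)+o(1)$. Solving the linear cascade gives
\[
z_L(s)=\mathbb E\,y(s-\Theta)+O(L/R)+o(1),
\]
where the expectation is over a sum $\Theta$ of $L$ independent exponential variables of mean $\Delta/L$. The path $y$ is $O(1)$-Lipschitz, and $\Theta$ has mean $\Delta$ and variance $\Delta^2/L$. Layer $k$ has $qS/p_k$ followers, and there are $q(L+1)$ nodes that are not followers, so $X=b_L+O(1/R)+o(1)$. Hence
\[
X(s/\sigma)=y(s-\Delta)+O(L^{-1/2}+L/R)+o(1).
\]
Choose $L$ large, then $R$ large, then $K$ small. Together with \eqref{eq:cascade}, this gives both estimates. Replacing each $y_i$ by $(y_i+\delta)/(1+m\delta)$ puts the path in $\mc X$ and changes the errors by $o(1)$.

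It remains to bound the lag. Group the nodes into $2L+1$ classes: the core, and the hubs and the followers of each layer. Both $\nu e^{tQ}$ and $\pi$ are constant on each class. So $\Lambda$ can be computed from the induced chain on the classes, which does not depend on $q$.

As $d\to\infty$, the exit rate of the core tends to zero, the other rates are unchanged, and $\pi$ concentrates on the core. The probability of being in the core at time $1$ is bounded below uniformly in $d$ and in the initial class, so the integrand defining $\Lambda$ decays exponentially, uniformly in $d$. By dominated convergence, $\Lambda$ tends to the mean hitting time of the core from $\nu$.

The induced chain is a random walk on a weighted tree. Its mean passage time from the hubs of layer $k$ to those of layer $k-1$ is $\sum_{j\ge k}v_j/p_k\le(2S+2)R/(R-1)$. The mean hitting time of the core is thus at most $1+3L(S+1)$, which is less than $2\Delta/\sigma$ for small $K$. It suffices to take $d$ large.
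\end{proof}

For two actions, identify a type with its first coordinate and put $\psi=r_1-r_2$.

\begin{corollary}\label{cor:two}
Let $m=2$, $x_0\in(0,1)$ and $\eps\in(0,1/2)$, and suppose that $\psi(0)$, $\psi(1)$ and $\psi(x_0)$ are nonzero. There is $\Delta$ such that, for every sufficiently small $K$, there are a bounded-degree family with $\sigma\Lambda\le2\Delta$ and a time $t_0$ with the following property. Started from $x_0$, for an exponentially long time and for $t\ge t_0$:
\begin{enumerate}[i)]
\item $X$ spends at least a fraction $1-\eps$ of $[0,t]$ in $[0,\eps]\cup[1-\eps,1]$;
\item if $\psi(0)>0>\psi(1)$, then $X$ visits both intervals during $[t-t_0,t]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\vartheta\in(0,\eps/2)$ and $\mu>0$ so that the intervals $I_0=[0,\vartheta]$, $I_1=[1-\vartheta,1]$ and $[x_0-\vartheta,x_0+\vartheta]$ are disjoint and $|\psi|\ge2\mu$ on each. Put
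\[
W=\log\frac{1-\vartheta}\vartheta,\qquad D=\frac{2W}\mu,\qquad G=\max|\psi|+\mu .
\]
Take $\Delta>2D/\eps$ with $\mu\Delta>2W+GD$. Apply Theorem \ref{th:delay} with an accuracy smaller than $\vartheta$, and so small that $w=\log(y/(1-y))$ satisfies
\[
|\dot w(s)-\psi(y(s-\Delta))|\le\mu\qquad\text{while }|w|\le W+G(\Delta+D)+1 .
\]

Call $s_0$ a \emph{start} if $|w(s_0)|\le W$ and $y([s_0-\Delta,s_0])$ lies in one of the three intervals. Time $0$ is a start. Given a start, suppose that $\psi>0$ on its interval; the other case is symmetric. Then $\mu\le\dot w\le G$ on $[s_0,s_0+\Delta]$, and $|\dot w|\le G$ during the next $D$ units of time. By the choice of $\Delta$, we have $w>W$ on $(s_0+D,s_0+\Delta+D]$. The first later time $s_1$ at which $w=W$, if there is one, is again a start, with interval $I_1$.

Successive starts constructed in this way are more than $\Delta$ apart, and $y$ lies outside $I_0\cup I_1$ for at most $D$ units of time after each. Since $X(s/\sigma)$ is within $\vartheta$ of $y(s-\Delta)$, this proves i).

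If $\psi(1)<0$, then $\dot w\le-\mu$ from time $s_0+\Delta+D$ until $s_1$. So $s_1-s_0$ is bounded, and the passage that begins at $s_1$ leads to $I_0$. The same argument applies to $I_0$ when $\psi(0)>0$, which proves ii).
\end{proof}

The condition in ii) says that the game has no pure Nash equilibrium. Both pure types are then strict local minima of the potential.

\begin{example}
The congestion game simulated in \cite{ZCF18} has $\psi(x)=-(4x-3)(4x-1)^2$. Its only ESS is $x^*=3/4$, and from $x_0=0.3$ all the simulations reported there settle near it. Since $\psi(0)=3$ and $\psi(1)=-9$, Corollary \ref{cor:two} applies. For the same game, rule and initial law, and every small enough $K$, there are bounded-degree networks on which the population alternates between $X\le0.01$ and $X\ge0.99$, and spends at least $99\%$ of an exponentially long time there.
\end{example}

\section{Networks with small lag}\label{sec:lag}

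The networks of Corollary \ref{cor:two} have lag $O(1/K)$. We now show that a lag of this order is necessary. Let $x^*$ be an interior regular ESS. In this section $B=-D(\Pi r)(x^*)$, which does not depend on $K$, and $\mc T$ carries the inner product $\ip\xi{\xi'}_B=\ip\xi{B\xi'}$ with norm $\|\cdot\|$.

Let $Z=\sum_u\pi_u\eta_u$ be the degree-weighted type. The lag controls its distance from $X$.

\begin{lemma}\label{lem:dual}
Consider a family on which $\max_ud_u/\min_ud_u$ and $\Lambda$ are bounded. For every $x_0$ and $\delta>0$, for an exponentially long time,
\[
|X(t)-Z(t)|\le3\Lambda\sup_{t'<t}\rho(X(t'))+\delta .
\]
\end{lemma}

On a network with bottlenecks, nearly all links between different actions may join actions with equal rewards. Such links create noise but no drift. We therefore confine $Z$ by functions that these links do not change.

For a partition $\mc P$ of $\mc A$ with $|\mc P|$ blocks, let $\mc T_{\mc P}$ be the span of the vectors $e_j-e_i$ with $i,j$ in the same block. Let $\Pi_{\mc P}$ be the $B$-orthogonal projection of $\mc T$ with kernel $\mc T_{\mc P}$. Given $\epsilon\in(0,1/4)$, put $\epsilon_{\mc P}=\epsilon^{|\mc P|}$ and
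\[
\mc C=\big\{\xi\in\mc T:\ \|\Pi_{\mc P}\xi\|^2\le1-\epsilon_{\mc P}\ \text{for every }\mc P\big\}.
\]
The partition into singletons shows that $\|\xi\|\le1$ on $\mc C$.

\begin{lemma}\label{lem:geom}
There are $\epsilon\in(0,1/4)$ and $\kappa_1>0$, depending only on $B$, with the following property. If $\xi\in\mc C$, $\|\Pi_{\mc P}\xi\|^2\ge1-2\epsilon_{\mc P}$, and $i,j$ lie in different blocks of $\mc P$, then $\ip\xi{e_j-e_i}_B$ and $\ip{\Pi_{\mc P}\xi}{e_j-e_i}_B$ have the same sign and modulus at least $\kappa_1$.
\end{lemma}

\begin{theorem}\label{th:lag}
Let $x^*$ be an interior regular ESS of a potential game. There are $\kappa_*,\gamma_*,C_*>0$, depending only on the game, $x^*$ and $\varphi$, such that the following holds for every $K>0$. On every family with bounded ratio $\max_ud_u/\min_ud_u$ and
\[
K\Lambda\le\kappa_*,
\]
if $0<\gamma\le\gamma_*$ and $|x_0-x^*|\le\gamma$, then the process started from $x_0$ satisfies $|X(t)-x^*|\le C_*\gamma$ for an exponentially long time. In particular, $x^*$ is stable on the family.
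\end{theorem}

\begin{proof}
After multiplying $\gamma$ by a constant, we may assume $\|\hat x_0\|\le\gamma/2$. Put $\xi=\hat Z/\gamma$. For a small constant $\kappa_2\in(0,1)$, let $\tau$ be the first time at which $\xi\notin\mc C$ or $|X-Z|>\kappa_2\gamma$. Before $\tau$ we have $|\hat X|\le C\gamma$ and $\rho\le CK\gamma$, where $C$ depends only on the game, $x^*$ and $\varphi$. It suffices to show that $\tau$ is exponentially large, except with exponentially small probability.

Take $\kappa_*=\kappa_2/(6C)$ and apply Lemma \ref{lem:dual} with $\delta=\kappa_2\gamma/2$. On its event, if $\tau\le e^{cn}$ then $|X(\tau)-Z(\tau)|\le\kappa_2\gamma$, so $\xi$ leaves $\mc C$ at time $\tau$.

Fix $\mc P$, and consider a time before $\tau$ at which $\|\Pi_{\mc P}\xi\|^2\ge1-2\epsilon_{\mc P}$. Let $i,j$ lie in different blocks and put $e=e_j-e_i$. As $\gamma\to0$,
\[
r_j(X)-r_i(X)=-\gamma\ip\xi e_B+O(\kappa_2\gamma)+o(\gamma).
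\]
By Lemma \ref{lem:geom}, we can fix $\kappa_2$ and $\gamma_*$ so that this difference has modulus at least $\kappa_1\gamma/2$ and sign opposite to that of $\ip{\Pi_{\mc P}\xi}e_B$. Hence
\begin{equation}\label{eq:sign}
(F_{ij}-F_{ji})\ip{\Pi_{\mc P}\xi}e_B\le-c_1
\end{equation}
for some $c_1>0$ independent of $n$.

Let $G=\exp(an\|\Pi_{\mc P}\xi\|^2)$ with $a\in(0,1)$. Copying between actions of the same block does not change $G$. Consider a link between a node $u$ using $i$ and a node $u'$ using $j$, with $i,j$ in different blocks. It moves $\xi$ by $\pi_ue/\gamma$ at rate $F_{ij}/d_u$, and by $-\pi_{u'}e/\gamma$ at rate $F_{ji}/d_{u'}$. Since $\pi_u/d_u=\pi_{u'}/d_{u'}$ and $n\max_u\pi_u$ is bounded, its contribution to $\mc LG/G$ is
\[
\frac{an\pi_u}{d_u}\Big(\frac2\gamma(F_{ij}-F_{ji})\ip{\Pi_{\mc P}\xi}e_B+O(a+1/n)\Big),
\]
with an implied constant independent of $a$ and $n$. By \eqref{eq:sign}, this is negative for a small fixed $a$ and large $n$.

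By Hoeffding's inequality, $\|\xi(0)\|^2\le1/2$ except with exponentially small probability. To leave $\mc C$, some $\|\Pi_{\mc P}\xi\|^2$ must then cross the interval $[1-2\epsilon_{\mc P},1-\epsilon_{\mc P}]$, by jumps of size $O(1/n)$. Each time it enters this interval from below, $G$ is a supermartingale until it falls back or $\tau$ occurs. So each attempt succeeds with conditional probability at most $e^{-an\epsilon_{\mc P}/2}$. The expected number of attempts before time $e^{cn}$ is at most $\lambda ne^{cn}$. A union bound over the attempts and the partitions, with $c$ small, completes the proof.
\end{proof}

Regular networks have $\Lambda=0$, so the theorem covers periodic lattices for every $K$. In general, the $L^2$ bound for reversible chains gives
\[
\Lambda\le\frac1{2\,\mathrm{gap}(Q)}\Big(\sum_u\frac{\nu_u^2}{\pi_u}-1\Big)^{1/2},
\]
where $\mathrm{gap}(Q)$ is the spectral gap. For Erd\H{o}s--R\'enyi graphs with a fixed link probability, the degree ratio and the gap tend to $1$, so $\Lambda\to0$ and every $K$ is again covered. Any family of bounded-degree expanders is covered once $K$ is small.

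The threshold has the right order. Take a two-action game with an interior regular ESS and $\psi(0)\psi(1)\ne0$, and apply Corollary \ref{cor:two} with a small $\eps$ and with $x_0\ne x^*$ close to $x^*$. The resulting $\Delta$ does not depend on $K$. Hence, if $\kappa_*$ is replaced by a sufficiently large constant, the conclusion of Theorem \ref{th:lag} fails for all small $K$.

\section{Conclusion}\label{sec:concl}

The permanence of imitation near evolutionarily stable strategies does not extend from the complete graph to all connected undirected networks, even with bounded degrees and a strongly concave potential. Among regular ESS, exactly the pure ones are stable on every bounded-degree family. For an interior regular ESS and a bounded degree ratio, the smallest lag that can destroy stability is at least of order $1/K$, and in two-action games a lag of this order can already drive the population far from the ESS.

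Three questions remain open. Our networks are designed for the purpose and have a large degree ratio, and we do not know whether a ratio close to one allows the same instability. We obtain large oscillations only under weak selection, and the largest amplitude possible at a given intensity is unknown. Finally, Theorem \ref{th:lag} is local, and does not address convergence from distant initial conditions.

\appendix
\section*{Appendix}

We use two standard inequalities. The expander mixing lemma \cite{HLW} implies that, for two sets of core nodes with densities $a$ and $b$, the fraction of ordered adjacent pairs of core nodes going from the first set to the second differs from $ab$ by at most $3/\sqrt d$. Freedman's inequality in continuous time \cite{vdG} states that a real martingale $\mc M$ with $\mc M(0)=0$, jumps of modulus at most $b$, and predictable quadratic variation at most $v$ satisfies
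\begin{equation}\label{eq:freed}
\mathbb P\big(\sup|\mc M|\ge a\big)\le2\exp\Big(-\frac{a^2}{2(ab+v)}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
\emph{The core.} Let $n_{ij}$ be the fraction of ordered adjacent pairs of core nodes with actions $(i,j)$. Then
\[
(d+p_1)\mc Ly=d\sum_{i,j}n_{ij}F_{ij}(e_j-e_i)+p_1(a_1-y)+O(p_1\rho).
\]
Since $n_{ij}=n_{ji}$, the $j$-th entry of the sum is $\sum_in_{ij}(F_{ij}-F_{ji})$, which is $O(\rho)$. Now \eqref{eq:y} follows from \eqref{eq:F} and $|n_{ij}-y_iy_j|\le3/\sqrt d$.

\emph{A single club.} Drop the index $k$. Let $a$ and $b$ be the hub and follower means of a club, $\bar a=(a+b)/2$, and $H=1-|\bar a|^2$. Call a link discordant if its ends use different actions. The fraction of discordant links among the $h\ell$ internal links is $D=1-\ip ab$. The identities
\[
H=D-\tfrac14|a-b|^2=\tfrac12D+\tfrac14(1-|a|^2)+\tfrac14(1-|b|^2)
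\]
give $H\le D\le2H$. Averaging over internal links gives $|a-b|\le\sqrt2D\le3H$, and the last bound in \eqref{eq:beta} follows.

A discordant internal link, with hub action $i$ and follower action $j$, contributes
\[
\frac{e_j-e_i}{2h\ell}\Big(\frac\ell{\ell+P}F_{ij}-F_{ji}\Big)
\]
to $\mc L\bar a$. The bracket has modulus at most $2\rho+(1+\rho)P/\ell$. Each of the $hP$ external links contributes at most $\sqrt2(1+\rho)/(2h\ell)$ in norm. Hence
\[
|\mc L\bar a|\le\sqrt2\big(\rho D+(1+\rho)P/\ell\big).
\]
Hubs change action at total rate at least $h\ell D(1-\rho)/(\ell+P)\ge hD(1-\rho)/2$, and each change moves $\bar a$ by a vector of squared norm $1/(2h^2)$. Therefore
\[
\mc LH\le2|\mc L\bar a|-\frac{(1-\rho)D}{4h}\le-\frac D{8h}+\frac{3P}\ell,
\]
where we used $\rho\le1/(32h)$. Averaging over the clubs gives \eqref{eq:H}.

\emph{The weighted mean.} The quantity $qv_k\mc Lz_k$ is the sum of $F_{ij}(e_j-e_i)$ over ordered adjacent pairs $(u,u')$ with $u$ in layer $k$, where $i,j$ are their actions. If $F_{ij}$ is replaced by $1$, the internal links cancel, and the others give $qp_k(a_{k-1}-a_k)+qp_{k+1}(a_{k+1}-a_k)$. The remainder $q\beta_k$ is a sum of at most $q(4\ell_kH_k+P_k)$ nonzero terms $(F_{ij}-1)(e_j-e_i)$. With \eqref{eq:F}, this gives \eqref{eq:z} and the rest of \eqref{eq:beta}.

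\emph{Hubs and followers.} Now let $n_{ij}$ be the fraction of internal links of layer $k$ with hub action $i$ and follower action $j$, so that $\sum_{i,j}n_{ij}(e_j-e_i)=b_k-a_k$. Then
\[
\mc La_k=\sum_{i,j}n_{ij}F_{ij}(e_j-e_i)+O\Big((\omega+\rho)\frac{P_k}{\ell_k}\Big),\qquad\mc Lb_k=-\sum_{i,j}n_{ij}F_{ji}(e_j-e_i).
\]
Subtracting and using $F_{ij}+F_{ji}=2+O(\rho^2)$ gives \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
The claim about the initial means follows from Hoeffding's inequality. Consider the martingale $\mc M(t)=\Xi(t)-\Xi(0)-\int_0^t\mc L\Xi$. By the definition of $\bar\Xi$,
\[
\bar\Xi'(t)-\mc L\Xi(t)=\Xi(t)-\bar\Xi(t)=\int_0^te^{-(t-t')}\,d\mc M(t').
\]
The jumps of $\Xi$ are $O(1/n)$ and occur at rate at most $\lambda n$. By \eqref{eq:freed}, there is $c>0$ such that, for large $n$ and every integer $j\ge0$,
\[
\mathbb P\Big(\sup_{t\in[j,j+1]}|\mc M(t)-\mc M(j)|>\delta/10\Big)\le e^{-3cn}.
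\]
Take a union bound over $j\le e^{cn}$. On the remaining event, integration by parts bounds the contribution of $[j,j+1]\cap[0,t]$ to the integral by $(\delta/5)\min\{1,e^{-(t-j-1)}\}$. These bounds sum to less than $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $R$ bound the degree ratio, and put $\mu_t=(\nu-\pi)e^{tQ}=\nu e^{tQ}-\pi$. The measure $u\mapsto d_u/(n\min_{u'}d_{u'})$ is invariant and dominates both $\nu$ and $\pi$. Hence $|\mu_t(u)|\le R/n$. Also $\int_0^\infty\sum_u|\mu_t(u)|\,dt=2\Lambda$.

By \eqref{eq:F}, $\mc L\eta_u=(Q\eta)_u+\phi_u$ with $|\phi_u|\le\sqrt2\rho$. Fix $t$ and apply Dynkin's formula to $t'\mapsto\sum_u\mu_{t-t'}(u)\eta_u(t')$. The terms containing $Q$ cancel, and
\[
X(t)-Z(t)=\sum_u\mu_t(u)\eta_u(0)+\int_0^t\sum_u\mu_{t-t'}(u)\phi_u(t')\,dt'+\mc M(t).
\]
Here $\mc M$ is a martingale on $[0,t]$ whose coordinates have jumps at most $R/n$ and predictable quadratic variation at most $2\lambda R\Lambda/n$. The integral has norm at most $3\Lambda\sup_{t'<t}\rho$. The first term is a sum of independent variables and has mean zero, because $\sum_u\mu_t(u)=0$. By Hoeffding's inequality and \eqref{eq:freed}, the first and last terms together have norm at most $\delta/2$, except with a probability that is exponentially small uniformly in $t$.

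Apply this on a time grid of small constant mesh. Each clock ring changes $X-Z$ by at most $\sqrt2R/n$. By a Poisson tail bound, $X-Z$ moves by more than $\delta/2$ between two consecutive grid points with exponentially small probability. A union bound over the grid points in $[0,e^{cn}]$, with $c$ small, concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Let $e=e_j-e_i$. Since $i$ and $j$ lie in different blocks, $\Pi_{\mc P}e\ne0$. Let $\mc P'$ be obtained by merging these two blocks. Then $\mc T_{\mc P'}$ is the $B$-orthogonal sum of $\mc T_{\mc P}$ and the line through $\Pi_{\mc P}e$, so
\[
\frac{\ip{\Pi_{\mc P}\xi}e_B^2}{\|\Pi_{\mc P}e\|^2}=\|\Pi_{\mc P}\xi\|^2-\|\Pi_{\mc P'}\xi\|^2\ge\epsilon_{\mc P'}-2\epsilon_{\mc P}=(\epsilon^{-1}-2)\,\epsilon_{\mc P}.
\]
On the other hand, $\|\xi-\Pi_{\mc P}\xi\|^2=\|\xi\|^2-\|\Pi_{\mc P}\xi\|^2\le2\epsilon_{\mc P}$. There are finitely many triples $(\mc P,i,j)$, so for $\epsilon$ small enough all of them satisfy
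\[
|\ip{\xi-\Pi_{\mc P}\xi}e_B|\le\tfrac12|\ip{\Pi_{\mc P}\xi}e_B| .
\]
This gives the equality of signs and, with the previous display, a positive lower bound on both moduli.
\end{proof}

\end{document}
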